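# Limits to sampling equivalent regression trees: Three lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two regression trees are equivalent if they partition the data in the same way. Alexandr et al. (2024) asked how to count such trees and sample them uniformly. They obtained the Catalan numbers for one covariate and proposed local moves for two or more.

We prove three limits to this program, all for the uniform distribution on equivalent trees without empty leaves. When a $k\times k$ grid is split into single cells, a random equivalent tree uses one covariate for almost all of its rules, and the walk by rotations and swaps has mixing time $(k/\log k)^{3k/2}e^{O(k)}$. For another planar family with $L$ leaves, the walk needs $2^{\Omega(L)}$ steps. When the number of covariates is part of the input, approximate counting and sampling are NP-hard.

## 1 Introduction

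**Motivation.** The likelihood of a regression tree depends only on the partition that it induces on the data. Alexandr et al. (2024, Section 3) therefore suggest accelerating the sampler for Bayesian Additive Regression Trees (BART; Chipman et al., 2010) by moving between equivalent trees. They ask how to enumerate and uniformly sample the trees that are equivalent, or nearly equivalent, to a given one. With $p=1$ covariate and $L$ leaves, they show that the class has $C_{L-1}$ elements, the Catalan number. For $p\ge2$ they describe moves within a class. We show how far the count and the moves can be taken.

In Section 2 we study the $k\times k$ grid with one cell per leaf. Its class has $4^{k^2}k^{-3k/2}e^{O(k)}$ elements. Although the two covariates play identical roles, a typical element spends all but a fraction $O(1/\log k)$ of its rules on one of them. Our main result, Theorem 2, gives matching bounds for the walk by local moves:
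$$\log t_{\rm mix}=\tfrac32\,k(\log k-\log\log k)+O(k).$$
Mixing still takes $k^{\Omega(k)}$ steps if a step may also replace any subtree holding up to 99% of the leaves.

In Section 3 we construct planar partitions on which this walk needs $2^{L/6}$ steps. For fixed $p$, dynamic programming samples exactly in polynomial time, so these two results limit the moves rather than all algorithms.

In Section 4 we let $p$ grow and obtain a limit on all algorithms. Approximate counting and sampling are NP-hard. Under the randomized Exponential Time Hypothesis, the exponent of the dynamic program is optimal up to a constant factor.

Ronen et al. (2022), Kim and Ročková (2023) and Tan et al. (2024) proved lower bounds for tree samplers that have to cross states of low posterior weight. In our examples every state has the same likelihood and the same weight. Proposals that preserve the data partition go back to Wu et al. (2007).

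### 1.1 Setting & notation

We are given $n$ points in $\mathbb R^p$ and a binary tree $T$, with rules $X_j<c$, that divides them into $L$ nonempty blocks. Let $\Omega(T)$ be the set of trees without empty leaves that induce the same blocks. A rule is recorded by its variable and by how it splits the data at its node, so sliding a threshold between data points does not create a new tree. We use integer thresholds and half-integer data, which can be rescaled to the unit cube.

There are two local moves.

* A **rotation** applies to a parent and child that use the same variable. It exchanges the bracketings $(A|B)|C$ and $A|(B|C)$.
* A **swap** applies to a node whose two children share a rule in a different variable. It exchanges the rules of the two levels and keeps the four subtrees below.

These are the elementary subtree replacement and level permutation of Alexandr et al.; see also Chipman et al. (1998) and Pratola (2016). The **local walk** chooses a decision node and one of left rotation, right rotation and swap uniformly at random. It performs the move, if available, with probability $1/2$. Each neighbor is reached with probability $1/(6(L-1))$, so the uniform distribution is stationary.

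Alexandr et al. also extend cuts through empty regions. In Sections 2 and 3 every unit cell contains a data point, so with fixed decision boundaries that move never applies.

The mixing time $t_{\rm mix}$ is the time needed to come within total variation distance $1/4$ of stationarity from every start. We use two standard facts about chains with uniform stationary distribution on a finite set $\Omega$ (Levin and Peres, 2017, Theorems 7.4 and 12.4). If $\Omega=\Omega_1\sqcup\Omega_0\sqcup\Omega_2$ and no step joins $\Omega_1$ and $\Omega_2$, the bottleneck bound gives
$$t_{\rm mix}\ge\frac{\min(|\Omega_1|,|\Omega_2|)}{4|\Omega_0|}.\tag{1}$$
For a lazy reversible chain with spectral gap $\gamma$, we have $t_{\rm mix}\le\lceil\gamma^{-1}\log(4|\Omega|)\rceil$.

## 2 Symmetry breaking on the grid

### 2.1 Introduction

Place a data point in each unit cell of $[0,k]^2$. Let $\Omega_k$ be the class of trees that separate all $k^2$ points, and let $\mathbb P$ be its uniform distribution. Each decision node has a box and a **cut**, the segment that divides the box. Write $V$ and $H$ for the numbers of vertical and horizontal cuts, so $V+H=k^2-1$. Throughout this section $k$ is large, $m=k-1$, and $O(k)$ denotes a quantity bounded in absolute value by a constant times $k$.

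For $p=1$ the local walk is the flip walk on the associahedron, which mixes in polynomial time (McShine and Tetali, 1999; Alev et al., 2026). The closest planar results that we know concern dyadic tilings. Cannon et al. (2015) found a bottleneck between horizontal and vertical strips when the distribution is biased toward long edges. Without the bias, that chain mixes in polynomial time (Cannon et al., 2016). On $\Omega_k$ a similar bottleneck appears with no bias, produced by the polynomial factor in the Catalan numbers.

### 2.2 Preliminaries: a weighted Catalan inequality

Put $u_a=4^{-a}C_{a-1}$. The Catalan recursion says that $\sum_{i=1}^{a-1}u_iu_{a-i}=u_a$ for $a\ge2$.

**Lemma 1.** For $a\ge0$,
$$\tfrac12\,4^a(a+1)^{-3/2}\le C_a\le4^a(a+1)^{-3/2}.\tag{2}$$
For integers $a,\lambda\ge2$,
$$\sum_{i=1}^{a-1}u_{i\lambda}u_{(a-i)\lambda}\le\lambda^{-3/2}u_{a\lambda}.\tag{3}$$

*Proof.* Let $g(a)=\log(4\sqrt\pi\,a^{3/2}u_a)$. Then $g(1)=\log\sqrt\pi$, and $g(a)\to0$ by Stirling's formula. From $u_a/u_{a+1}=(a+1)/(a-\frac12)$ we get
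$$g(a)-g(a+1)=-\tfrac12\log(1-e_a),\qquad e_a=\frac{3a-1}{4a^3}.$$
Thus $g$ is positive and decreasing, which gives (2).

After clearing denominators, $2e_{2a}+2e_{2a+1}\le e_a$ becomes $12a+3\le32a^3$, which holds for $a\ge1$. The function $-\log(1-x)$ is increasing and superadditive. Applying it and summing over $a\ge i$ gives $2g(2i)\le g(i)$. Hence, for $i\le j$,
$$g(i\lambda)+g(j\lambda)-g((i+j)\lambda)\le g(i)\le g(i)+g(j)-g(i+j).$$
Equivalently, $u_{i\lambda}u_{j\lambda}/u_{(i+j)\lambda}\le\lambda^{-3/2}u_iu_j/u_{i+j}$. Summing over $i+j=a$ proves (3). ∎

Give a cut of length $1$ the weight $1$, and a cut of length $\lambda\ge2$ the weight $\lambda^{3/2}/2$. Let $\omega(T)$ be the product of the weights of the cuts of $T$.

**Lemma 2.** The trees that split an $a\times b$ grid into unit cells satisfy $\sum_T\omega(T)\le C_{ab-1}$.

*Proof.* If $a=1$ or $b=1$, equality holds. Otherwise, split the sum according to the root cut. Induction and (3) give
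$$4^{-ab}\sum_T\omega(T)\le\frac{b^{3/2}}2\sum_{i=1}^{a-1}u_{ib}u_{(a-i)b}+\frac{a^{3/2}}2\sum_{i=1}^{b-1}u_{ia}u_{(b-i)a}\le u_{ab}.\qquad∎$$

Call the interior lattice points **junctions**. Each junction lies in the relative interior of exactly one cut, namely the cut of the smallest box that has the junction in its interior. We call the junction horizontal or vertical according to this cut. Rotations change no cuts, and a swap changes the direction of exactly one junction.

Let $h_i$ count the horizontal junctions on the line $X_2=i$, and let $v_j$ count the vertical junctions on $X_1=j$. A cut through $x$ junctions has length $1+x$, so its weight is at least $(1+x/4)^{3/2}$. Therefore
$$\text{the cuts on }X_2=i\text{ have product of weights at least }(1+h_i/4)^{3/2}\ge\tfrac18(1+h_i)^{3/2},\tag{4}$$
and likewise for vertical lines.

### 2.3 The number and shape of equivalent trees

For $T\in\Omega_k$ define
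$$\Phi_h=\sum_{i=1}^m\log(1+h_i),\qquad\Phi_v=\sum_{j=1}^m\log(1+v_j),\qquad\Phi=\Phi_h+\Phi_v.$$
By Lemma 2 and (4),
$$|\{T:\Phi(T)\ge s\}|\le4^{k^2}64^ke^{-3s/2}.\tag{5}$$
Cutting the square into rows first, and using (2), shows that
$$|\Omega_k|\ge C_{k-1}^k\ge4^{k^2}8^{-k}k^{-3k/2}.\tag{6}$$
Consequently,
$$\mathbb P(\Phi\ge k\log k+s)\le512^ke^{-3s/2}.\tag{7}$$

To apply (7) we need lower bounds on $\Phi$. Put
$$\alpha(s)=|\{i:h_i<s/2\}|,\qquad\beta(s)=|\{j:v_j<s/2\}|,\qquad r=\frac m{\log k}.$$
For all $s,s'>0$,
$$\alpha(s)<s'\quad\text{or}\quad\beta(s')<s.\tag{8}$$
Indeed, let $I$ and $J$ be the two sets of lines being counted. Their intersections give $|I||J|\le\sum_Ih_i+\sum_Jv_j$. If (8) failed, each of these sums would be less than $|I||J|/2$.

**Lemma 3.** Let $T\in\Omega_k$ and $S=\min(V,H)$.

**(i)** $\Phi\ge k\log k+(S/k)\log k-O(k)$.

**(ii)** If $\alpha(r),\beta(r)\le2r$, then $\Phi\ge2k\log k-k\log\log k-O(k)$.

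*Proof.* (i) The line $X_2=i$ carries $k-h_i$ cuts, and $\sum h_i+\sum v_j=m^2$. Hence $H=m+\sum v_j$, and similarly $V=m+\sum h_i$. By concavity, $\log(1+x)\ge(x/m)\log k$ on $[0,m]$. So each of $\Phi_h,\Phi_v$ is at least $(S/k)\log k-\log k$.

If $\alpha(m/8)<r$, then $\Phi_h\ge(m-r)\log(m/16)=k\log k-O(k)$, and we are done. The case $\beta(m/8)<r$ is symmetric. In the remaining case, (8) gives $\alpha(r),\beta(r)<m/8$. Then $\Phi\ge\frac74m\log(r/2)\ge\frac32k\log k$, which suffices because $S\le k^2/2$.

(ii) Sort both sequences in increasing order, as $h_{(i)}$ and $v_{(i)}$. Taking $s=s'=i$ in (8) gives $\max(h_{(i)},v_{(i)})\ge i/2$. For $i>2r$, the hypothesis gives $\min(h_{(i)},v_{(i)})\ge r/2$. Thus
$$\Phi\ge\sum_{i=1}^m\log(i/2)+(m-2r)\log(r/2)=2k\log k-k\log\log k-O(k).\qquad∎$$

**Theorem 1.** For the $k\times k$ grid, the following hold.

**(i) (Enumeration)** $|\Omega_k|=4^{k^2}k^{-3k/2}e^{O(k)}$.

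**(ii) (Symmetry breaking)** Uniformly for $1\le s\le k(k-1)/2$,
$$\mathbb P\big(\min(V,H)\ge s\big)=\exp\Big(-\frac{3s}{2k}\log k+O(k)\Big).$$
In particular, $\min(V,H)=O(k^2/\log k)$ with probability at least $1-e^{-k}$.

*Proof.* Part (i) follows from (5), (6) and Lemma 3(i). The upper bound in (ii) follows from (7) and Lemma 3(i).

For the lower bound, let $t=\lceil s/m\rceil-1\le s/k+1$. Cut off $t$ full columns, cut the remainder into $k$ rows, and finish these strips arbitrarily. Every resulting tree has $s\le H=(t+1)m<s+m$, and hence $V\ge k^2-k-s\ge s$. By (2), the number of these trees is at least
$$C_{k-1}^tC_{k-t-1}^k\ge4^{k^2}8^{-k-t}k^{-3(k+t)/2}.$$
Now divide by the count in (i). ∎

Split counts are often used to measure the importance of a covariate. Here they select one of two interchangeable covariates by what is essentially a fair coin toss.

### 2.4 Diagrams and how they split

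The results so far are enough for the lower bound on the mixing time. This subsection prepares the matching upper bound.

The **diagram** of a tree is its set of cuts. It is determined by the directions of the junctions. A **bundle** is a maximal connected set of decision nodes that use one variable, and its box is the box of its top node.

Bundles can be read from the diagram. Treating the sides of the grid as cuts, *two parallel cuts belong to the same bundle exactly when they join the interiors of the same two perpendicular cuts.* Necessity is clear. For sufficiency, take two such vertical cuts and their lowest common ancestor. Its cut is either one of them or a vertical cut between them. Since cuts do not cross, it has the same vertical extent as they do. Thus no horizontal cut occurs on the paths from the ancestor to them.

A tree with diagram $D$ is therefore an independent choice of a bracketing for each bundle $B$. The number of such trees is
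$$W(D)=\prod_BC_{|B|}.$$
Their rotation graph is a Cartesian product of connected graphs, one per bundle, each with at most $4^k$ vertices.

Fix $1\le t\le m$ and put $\ell=k-t$. Restricting a tree to the two sides of $X_1=t$ gives trees on grids of widths $t$ and $\ell$. Denote their diagrams by $D^-$ and $D^+$. Let $\omega_v(D^-)$ be the product of the weights of the vertical cuts of $D^-$, and set
$$\Gamma(D^-)=\omega_v(D^-)^{1/2}\prod_{i=1}^m\min\big(1+h_i(D^-),\ell\big)^{3/2}.$$

**Lemma 4.** For every diagram $D$,
$$16^{-k}\le\frac{W(D)}{W(D^-)W(D^+)}\le e^{O(k)}\,\Gamma(D^-).$$

*Proof.* Horizontal bundles whose cuts do not touch the line $X_1=t$ cancel in the ratio. At most $2k$ horizontal cuts of $D$ touch the line, and at most $k$ do so in each of $D^-$ and $D^+$. Since $1\le C_a\le4^a$, horizontal bundles contribute a factor between $16^{-k}$ and $16^k$.

Consider a vertical bundle with $a$ cuts to the left of the line, $e\in\{0,1\}$ on it, and $b$ to the right. By the description of bundles above, its left cuts form one bundle of $D^-$ and its right cuts form one bundle of $D^+$. Using (2), its contribution satisfies
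$$1\le\frac{C_{a+e+b}}{C_aC_b}\le16\big(1+\min(a,b)\big)^{3/2}.$$
This proves the lower bound.

The contribution equals $1$ unless the line meets the interior of the bundle's box. The vertical extents of the bundles that it does meet are distinct integer intervals in $[0,k]$, any two of which are nested or have disjoint interiors. There are thus fewer than $2k$ such bundles, and a constant factor for each costs only $e^{O(k)}$.

If such a bundle has height at least $2$, each of its $a$ left cuts has weight at least $\sqrt2$. Since $(1+a)^{3/2}=O(2^{a/4})$, these bundles are covered by the factor $\omega_v(D^-)^{1/2}$.

Each row contains at most one such bundle of height $1$. For the row $[i-1,i]$ with $i\le m$, the upper ends of the $a$ left cuts are horizontal junctions, so $a\le h_i(D^-)$. Also $b\le\ell-1$. This bundle is therefore covered by the $i$th factor of the product in $\Gamma$. The top row contributes at most $16k^{3/2}$. ∎

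Write $\tau_k=(k/\log k)^{3k/2}$.

**Lemma 5.** For every $t$ and every diagram $R$ of the grid to the right of $X_1=t$,
$$\sum_{D:\,D^+=R}W(D)\le e^{O(k)}\,\tau_k\,C_{k-1}^t\,W(R).$$

*Proof.* In this proof, $h_i$ and $v_j$ refer to $D^-$. By (4) and the inequality $(1+h)/\min(1+h,\ell)\ge(1+h/\ell)/2$,
$$\log\frac{\omega(D^-)}{\Gamma(D^-)}\ge\frac32\Big[\sum_{i=1}^m\log(1+h_i/\ell)+\frac12\sum_{j=1}^{t-1}\log(1+v_j)\Big]-O(k).$$
Suppose that a fraction $\theta$ of the $m(t-1)$ junctions of $D^-$ is horizontal. Since $h_i\le t-1$ and $v_j\le m$, concavity bounds the bracket below by
$$\theta\,m\log\frac m\ell+(1-\theta)\frac{t-1}2\log k\ \ge\ \mu:=\min\Big\{m\log\frac m\ell,\ \frac{t-1}2\log k\Big\}.$$
For $t=1$, both the bracket and $\mu$ are zero.

A diagram $D$ is determined by $D^-$, $D^+$ and the directions of $m$ further junctions. Lemmas 4 and 2 therefore give
$$\sum_{D^+=R}W(D)\le e^{O(k)-3\mu/2}\,W(R)\sum_{D^-}W(D^-)\omega(D^-)\le e^{O(k)-3\mu/2}\,4^{kt}\,W(R).$$
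By (2), $4^{kt}\le8^tk^{3t/2}C_{k-1}^t$. It remains to show that
$$t\log k-\mu\le k\log k-k\log\log k+O(k).$$
If $\mu$ equals its second term, the left side is at most $\frac12k\log k$. Otherwise the left side is $k\log k-[\ell\log k+m\log(m/\ell)]$. This bracket is minimized over $\ell>0$ at $\ell=m/\log k$, where it equals $m+m\log\log k$. ∎

### 2.5 Sharp mixing time of the local walk

**Theorem 2.** On $\Omega_k$, the following hold.

**(i) (Local moves)** The local walk is irreducible, and
$$t_{\rm mix}=\Big(\frac k{\log k}\Big)^{3k/2}e^{O(k)}.$$

**(ii) (Large moves)** Fix $0<\eta<1/2$. Every chain with uniform stationary distribution that changes $V$ by at most $(1-2\eta)k^2$ per step has $t_{\rm mix}\ge k^{3\eta k/2}e^{-O(k)}$.

*Proof.* For (ii), take $\Omega_1=\{V<\eta k^2-1\}$ and $\Omega_2=\{H<\eta k^2-1\}$. No step joins these sets, and reflection in the diagonal shows that they have equal size. Apply (1) and Theorem 1(ii).

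For the lower bound in (i), take $\Omega_1=\{\alpha(r)-\beta(r)>r\}$ and its mirror image $\Omega_2$. One move changes $\alpha(r)-\beta(r)$ by at most $2$, so no move joins them. On the remaining set $\Omega_0$, (8) gives $\alpha(r),\beta(r)\le2r$. Lemma 3(ii) and (7) yield $\mathbb P(\Omega_0)\le e^{O(k)}/\tau_k$, and (1) applies.

For the upper bound we use the standard method of canonical paths, applied to diagrams.

*Paths.* Suppose that the line $X_1=t$ contains a horizontal junction. Choose a lowest node whose horizontal cut crosses this line. Below each of its children, the boxes whose interiors meet the line are cut only vertically, until a cut lies on the line. Rotations bring these two cuts up to the two children. A swap then makes one junction of the line vertical. Call the resulting change of diagram a **flip**.

Treating the lines $t=1,\dots,m$ in order, fix for each diagram $D$ a path of at most $k^2$ flips to the diagram $D_*$ whose junctions are all vertical. In particular, the walk is irreducible.

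If the path from $D$ uses a flip $E\to E'$ on line $t$, then $E^+=D^+$ and $E^-$ consists of $t$ full columns. By Lemma 4, $W(E)\ge16^{-k}C_{k-1}^tW(E^+)$. Lemma 5 now gives
$$\sum_{D\text{ using }E\to E'}W(D)\le e^{O(k)}\tau_kW(E).\tag{9}$$

*Comparison with the walk.* For $f:\Omega_k\to\mathbb R$, let $\mathcal E(f)$ be the sum of $(f(T)-f(T'))^2$ over neighboring pairs of trees. Let $\bar f(D)$ be the mean of $f$ over the trees with diagram $D$, and write $\bar f(T)$ for its value at the diagram of $T$.

A connected graph on $q\ge2$ vertices has Laplacian gap at least $q^{-2}$, and the gap of a Cartesian product is the least gap of its factors. Hence
$$\sum_T(f(T)-\bar f(T))^2\le16^k\mathcal E(f).\tag{10}$$

The swaps that realize a flip $E\to E'$ form a matching between the trees of the two diagrams. Whether this swap is available depends only on the bracketings of three bundles, those of the node and its two children. So the matching has at least $64^{-k}W(E)$ edges. For each of its edges $TT'$,
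$$(\bar f(E)-\bar f(E'))^2\le3\big[(\bar f(T)-f(T))^2+(f(T)-f(T'))^2+(f(T')-\bar f(T'))^2\big].$$
Each tree occurs in at most $k^2$ of these matchings, and each edge in at most one. Summing and using (10),
$$\sum_{E\to E'}W(E)(\bar f(E)-\bar f(E'))^2\le e^{O(k)}\mathcal E(f).\tag{11}$$

Cauchy–Schwarz along the paths, followed by (9) and (11), gives
$$\sum_DW(D)(\bar f(D)-\bar f(D_*))^2\le e^{O(k)}\tau_k\mathcal E(f).$$
Together with (10), this shows that $|\Omega_k|\operatorname{Var}(f)\le e^{O(k)}\tau_k\mathcal E(f)$. Every move has probability at least $1/(6k^2)$, so $\gamma^{-1}\le e^{O(k)}\tau_k$. Since $\log|\Omega_k|=O(k^2)$, the same bound holds for $t_{\rm mix}$. ∎

## 3 The worst case in the $p=2$ setting

A tree in $\Omega(T)$ is determined by its shape and its variables, because the shape says how many blocks go left at each node. Thus
$$|\Omega(T)|\le(4p)^L.\tag{12}$$
For $p=2$, the local walk therefore mixes in time $2^{O(L)}$ whenever it is irreducible. The following staircase attains this order.

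Fix $m\ge1$ and put $K=3m+1$, $b_i=K+1-i$ and $a_i=\min(b_i,2m+1)$. Tile $[-a_1,b_1]\times[0,K]$ with

* the row cells $[-a_i,0]\times[i-1,i]$ and $[0,b_i]\times[i-1,i]$, for $1\le i\le K$;
* the right pillars $[b_{i+1},b_i]\times[i,K]$, for $1\le i<K$;
* the left pillars $[-a_i,-a_{i+1}]\times[i,K]$, for $m<i<K$.

Place a data point in every unit square, and let these $L=11m+2$ rectangles be the blocks.

**Theorem 3.** On this class the local walk has $t_{\rm mix}\ge C_{m+1}/8$, which exceeds $2^{L/6}$ for large $m$.

*Proof.* Let $Q_i=[-a_i,b_i]\times[i-1,K]$, so that $Q_1$ is the root box. For $i<K$, the only cuts of $Q_i$ that split no block are $X_1=0$ and $X_2=i$. The second removes row $i$. It leaves $Q_{i+1}$ together with one pillar if $i\le m$, or two pillars if $i>m$. While one of these pillars remains, we can only remove a pillar or cut along $X_1=0$.

The cuts that cross $X_1=0$ therefore lie at heights $1,\dots,t$ for some $0\le t\le3m$. A rotation preserves $t$, and a swap changes it by at most one. We count the trees for three values of $t$.

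The right half of any $Q_i$ has exactly one tree, and so does its left half when $i>m+1$. For $i\le m+1$, the left half has $C_{m+2-i}$ trees, one for each bracketing of the cuts $X_2=i,\dots,m+1$.

It follows that $C_{m+1}$ trees have $t=0$. Exactly two trees have $t=m$, since the only choice is the order of $X_1=0$ and the removal of the $m$th right pillar. At least $2^{2m}\ge C_{m+1}$ trees have $t=3m$, since each of the $2m$ pairs of pillars can be removed in either order. Apply (1) to the sets $\{t<m\}$, $\{t=m\}$ and $\{t>m\}$. The last assertion follows from (2). ∎

## 4 Hardness in higher dimensions

### 4.1 Introduction

The data at a node form the intersection of the data set with a box, so at most $n^{2p}$ sets can occur. The number of trees on such a set is a sum, over the splits that keep the blocks whole, of a product of two smaller counts. This recursion counts and samples $\Omega(T)$ in time $n^{O(p)}$.

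Kobourov et al. (2023) use the same dynamic program to find a smallest tree consistent with labeled data. Under the Exponential Time Hypothesis, they rule out time $f(p)n^{o(p/\log p)}$ for that problem. In our problem a solution is supplied and all solutions have the same size, so hardness must come from how they are distributed.

We arrange for almost all equivalent trees to encode a clique, following the amplification principle of Jerrum et al. (1986). The encoding of cliques by empty boxes is adapted from Giannopoulos et al. (2012).

### 4.2 From cliques to walls of bricks

Let $G$ be a graph on $[N]$, let $2\le\kappa\le N$, and put $d=2\kappa$. Group the coordinates of $\{0,\dots,N\}^d$ into $\kappa$ pairs. Let $\mathcal B$ consist of the following vectors, with all unspecified entries zero:

* $(a,N+2-a)$ in one pair, for $2\le a\le N$;
* $(a,N+1-a)$ in one pair and $(b,N+1-b)$ in another, for $a,b\in[N]$ equal or nonadjacent.

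Call $t\in\{0,\dots,N\}^d$ **free** if no $q\in\mathcal B$ satisfies $q\le t$ coordinatewise. The first family limits each pair of a free vector to sum at most $N+1$. If all pairs reach this sum, each names a vertex, and the second family requires these vertices to be distinct and adjacent. Thus free vectors satisfy $\sum t_j\le\kappa(N+1)$, and equality is attainable exactly when $G$ has a $\kappa$-clique.

We work in dimension $p=d+2$, with coordinates $(x,y,z)$ and $x\in\mathbb R^d$. Put $J=dN$ and $Q(q)=3q+[0,3]^d$, and let $M\ge2$ be an integer. Number the pairs $(j,c)\in[d]\times[N]$ by $g=1,\dots,J$.

**Gadget** $g=(j,c)$ consists of two **walls**
$$Q(q)\times[0,MJ]\times[g-1,g],$$
an inner wall at position $q=0$ and an outer wall at position $q=c\,\mathbf e_j$. Divide each wall into $M$ layers at the heights $y=g,g+J,\dots,g+(M-2)J$. Divide each layer into two bricks, at $x_j=3q_j+1$ in odd layers and at $x_j=3q_j+2$ in even layers.

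For each $q\in\mathcal B$, add a **blocker** at position $q$. This is the single brick $Q(q)\times[0,MJ]\times[0,J]$.

All bricks have disjoint interiors. Each brick supplies a block of two data points, the centers of its lowest and highest unit cubes. A rule keeps this block whole exactly when it misses the interior of the brick. Call walls and blockers **units**. There are $U=2J+|\mathcal B|$ units, and $M\le L\le2UM$.

A node is **mixed** if its bricks do not all belong to one gadget or one blocker. The **skeleton** of a tree consists of its mixed nodes and their children.

**Lemma 6.** Each leaf of a skeleton holds a blocker, a wall or a whole gadget. The largest possible number of leaves holding whole gadgets is the maximum of $\sum t_j$ over free $t$. A tree inducing the blocks can be constructed in polynomial time.

*Proof.* Suppose that a mixed node holds a union of units. A $y$-rule passes through every blocker, and through a brick of every wall outside at most one gadget. So the node cannot use a $y$-rule. An $x$-rule through a wall splits one of its bricks, because the joints alternate. A $z$-rule cannot pass through a wall. Hence both children hold unions of units, and induction proves the first claim.

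Consider the lowest node that holds all inner walls. Its rule separates them, so it is a $z$-rule. Every $z$-rule passes through all blockers and separates the inner walls. Hence this node holds no blocker, and all its ancestors use $x$-rules. Its units are therefore those with position $q\le t$, for some free $t$. Gadget $(j,c)$ can be whole only if $c\le t_j$, so at most $\sum t_j$ gadgets are whole.

Conversely, given a free $t$, apply the rules $x_j<3t_j+3$ in turn, omitting any that split nothing off. No blocker remains, and $z$-rules then produce $\sum t_j$ whole gadgets. The units that were split off have distinct positions, so $x$-rules at multiples of $3$ separate them. Walls and gadgets can be finished layer by layer. Taking $t=0$ gives the last claim. ∎

A wall alone has $C_{M-1}$ trees, since a layer must be isolated before its two bricks can be separated. Every whole gadget has the same number $A$ of trees, which the two-dimensional dynamic program computes in polynomial time. Separating its layers first leaves $M$ lines of four bricks, so $A\ge5^MC_{M-1}$. Hence
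$$\Lambda:=A/C_{M-1}^2\ge(5/4)^M,$$
and
$$\text{a skeleton with }w\text{ whole gadgets has exactly }C_{M-1}^{2J}\Lambda^w\text{ completions.}\tag{13}$$
Splitting each whole gadget into its walls turns skeletons injectively into trees on the $U$ units. By (12), there are at most $(4p)^U$ skeletons.

### 4.3 Counting and sampling are hard

**Theorem 4.** Fix $0<\varepsilon<1$. Given $n$ points in $\mathbb R^p$ and a tree $T$ with $L$ nonempty leaves, consider the following tasks.

**(i) (Counting)** Estimate $|\Omega(T)|$ within a factor $2^{L^{1-\varepsilon}}$, with probability at least $2/3$.

**(ii) (Sampling)** Output a tree whose law is within total variation distance $1-\varepsilon$ of the uniform distribution on $\Omega(T)$.

Unless $\mathrm{NP}=\mathrm{RP}$, neither task has a randomized polynomial-time algorithm. Under the randomized Exponential Time Hypothesis, neither can be done in time $f(p)n^{o(p)}$ for any computable $f$.

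If repeated data points are allowed, the same holds for the class of nearly equivalent trees: those without empty leaves whose partition disagrees with that of $T$ on at most $n^{2-\varepsilon}$ pairs of points.

*Proof.* Use the construction above with $M=U^{\lceil3/\varepsilon\rceil}$. Since $U\ge\max(16,p)$,
$$\Lambda/(4p)^U\ge2^{M/4},\qquad2L^{1-\varepsilon}\le4M/U^2<M/4.$$
Put $w_*=\kappa(N+1)$ and $Z=C_{M-1}^{2J}\Lambda^{w_*}$. By (13), at most $2^{-M/4}Z$ trees have fewer than $w_*$ whole gadgets.

If $G$ has no $\kappa$-clique, Lemma 6 shows that every tree is of this kind. If $G$ has one, at least $Z$ trees have $w_*$ whole gadgets. An algorithm for (i) distinguishes these cases. When a clique exists, an algorithm for (ii) returns an equivalent tree with $w_*$ whole gadgets with probability at least $\varepsilon-2^{-M/4}\ge\varepsilon/2$. Such a tree is an efficiently checkable certificate of a clique.

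Here $p=2\kappa+2$ and $n=2L=N^{O(1)}$, with an exponent depending only on $\varepsilon$. A polynomial-time algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. Running time $f(p)n^{o(p)}$ would decide $\kappa$-Clique in time $f'(\kappa)N^{o(\kappa)}$. Chen et al. (2006) show that this yields a $2^{o(\nu)}$-time algorithm for 3-SAT on $\nu$ variables. Their reduction is deterministic, so it also applies to randomized algorithms.

Finally, repeat each data point $R=(2L)^{\lceil2/\varepsilon\rceil}$ times, so that $n=2LR$. Trees cannot separate copies of a point. Two different tree partitions then disagree on at least $R^2>n^{2-\varepsilon}$ pairs, so the nearly equivalent trees are exactly the equivalent ones. ∎

## 5 Next steps

Our results concern the uniform distribution, which is the one Alexandr et al. ask about. The BART posterior restricted to a class is instead proportional to the tree prior, and our proofs do not cover it.

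**Problem 1.** Does the prior of Chipman et al. (2010), restricted to $\Omega_k$, also break the symmetry between the covariates?

**Problem 2.** What is the mixing time of the local walk on the grid with $k^p$ cells, for fixed $p\ge3$?
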